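\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}

\title{\LARGE \bf
Maximum Hands-off Predictive Control Can Be Slow\\
with Normality and Can Stall without It
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Maximum hands-off control steers a plant to the origin by a bounded input
of shortest support. Its value function is known to be continuous and convex
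even without normality, which gives Lyapunov stability of the associated
model predictive control. In this article, we determine how far this stability
can be strengthened for controllable single-input linear time-invariant plants
under periodic sampling. The main result is a lower bound.
For each $r=2,6,10,\dots$, we construct a normal plant of order $O(r)$,
a horizon and a sampling period such that, from suitable states of small size
$\varepsilon$, no input is applied for about $\varepsilon^{1-r}$ steps and
the state keeps its size. Hence exponential stability can fail.
For large $n$, no decay bound in the step $k$ that is uniform in the initial
state and better than $k^{-C/n}$ holds for all normal plants of order at most $n$.
We also show that some choice of optimal controls prevents convergence
if and only if zero is a simple eigenvalue of the plant,
no other eigenvalue is real, and the horizon exceeds a threshold.
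In all other cases the state is $O(k^{-1/n})$,
so the exponent in the lower bound is optimal up to a constant factor.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}
An actuator that is switched off uses neither fuel nor a communication channel.
{\em Maximum hands-off control}~\cite{NagQueNes16} therefore minimizes the
$L^0$ norm of the input, that is, the time during which it is nonzero,
subject to a magnitude bound and to arrival at the origin at a given time.
A natural way to turn it into feedback is {\em model predictive control} (MPC),
in which the problem is solved again at each sampling instant.
See \cite{Survey} for a recent survey.

If the plant is controllable and its $A$-matrix is nonsingular,
then the problem is {\em normal}~\cite{AthFal} and its value function is
strictly convex~\cite{IkeNagValue}.
Ikeda and Nagahara~\cite{IkeNag} removed the normality assumption.
They proved that maximum hands-off controls exist, are bang-off-bang and are
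$L^1$-optimal, and that the value function is convex and, for controllable plants,
continuous. Their motivation for the last two properties is the argument of
Ikeda, Nagahara and Ono~\cite[Theorem~7]{IkeNagOno},
which makes the origin Lyapunov stable under MPC.

Lyapunov stability does not say whether, or how fast, the state approaches the origin.
For the unconstrained minimum-energy problem, the classical receding-horizon law
stabilizes every controllable plant exponentially~\cite{Kle,KwoPea}.
A sparse controller, in contrast, may keep postponing its action.
Oishi, Iwata and Nagahara~\cite{OisIwaNag} recently pointed this out for the
discrete-time scalar integrator, and they prevent it by putting a growing
weight on future inputs. That example is not normal.
It leaves open which other plants behave in this way,
and whether normality restores exponential convergence.

In the present article, we answer both questions for controllable single-input
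plants under periodic sampling. Our main result is a family of normal plants
on which the controller postpones all action for a time that is a high power of
the inverse size of the state. The optimal controls are unique,
so no rule for selecting among them can help.
Our second result describes exactly when, without normality, the postponement
can last forever. This happens for one spectral class of plants and for all
horizons {\em above} a threshold. The proof of this criterion also gives an upper
estimate in the remaining cases. Together, the results show that the worst
decay exponent among plants of order at most $n$ is $\Theta(1/n)$.

The article proceeds as follows.
Section~\ref{sec:math} collects notation and tools, and
Section~\ref{sec:mpc} formulates the closed loop.
Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:threshold} proves the criterion for convergence,
and Section~\ref{sec:example} illustrates it with a third-order plant.
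Section~\ref{sec:conclusion} concludes.
Two technical proofs are given in the Appendix.

\section{MATHEMATICAL PRELIMINARIES}
\label{sec:math}
We consider the plant
\begin{equation}
 \dot x(t)=Ax(t)+Bu(t),\quad A\in\R^{n\times n},\ B\in\R^{n\times1},
 \label{eq:plant}
\end{equation}
and assume throughout that $(A,B)$ is controllable.
Fix a horizon $T>0$. We write $m$ for the Lebesgue measure,
$\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the
usual norms of functions on $[0,T]$, and $\|u\|_0\triangleq m(\{t:u(t)\ne0\})$.
Controls that agree almost everywhere are identified.

Let $\cU(\xi)$ be the set of controls with $\|u\|_\infty\le1$ that steer $\xi$
to the origin at time $T$, and let $\cR\triangleq\{\xi:\cU(\xi)\neq\emptyset\}$.
A {\em maximum hands-off control} for $\xi\in\cR$ is a minimizer of $\|u\|_0$
over $\cU(\xi)$, and $V(\xi)$ denotes the minimum.
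We use the following facts from \cite[Theorems~2--4]{IkeNag}.

\begin{proposition}
\label{pro:source}
Every $\xi\in\cR$ has a maximum hands-off control.
Each such control takes values in $\{0,\pm1\}$ and minimizes $\|u\|_1$ over $\cU(\xi)$.
The function $V$ is convex on $\cR$.
\end{proposition}

We describe the plant by its space of {\em switching functions}
\[
 \cF\triangleq\{t\mapsto p^{\mathrm T}e^{-At}B:\ p\in\R^n\}.
\]
By controllability, $g\in\cF$ determines $p$, and we put
$\langle\xi,g\rangle\triangleq-p^{\mathrm T}\xi$.
A control with $\|u\|_\infty\le1$ belongs to $\cU(\xi)$ if and only if
\begin{equation}
 \langle\xi,g\rangle=\int_0^Tg(t)u(t)\,dt,\quad\forall g\in\cF.
 \label{eq:feasible}
\end{equation}
We denote this state $\xi$ by $X(u)$.

The space $\cF$ is the solution space of a scalar differential equation of order $n$
with constant coefficients. Hence it is invariant under translation,
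and the derivatives of orders $0,\dots,n-1$ at any point are coordinates on it.
It contains the constant $1$ if and only if $A$ is singular.
Conversely, every finite-dimensional space of smooth real functions on $\R$
that is closed under differentiation comes from a controllable plant:
arrange a basis in a vector $f$, and define $A$ and $B$ by $f'=-Af$ and $B=f(0)$.

The next lemma is the usual sufficiency form of the minimum principle.

\begin{lemma}
\label{lem:certificate}
Let $g\in\cF$ satisfy $|g|\neq1$ almost everywhere.
Put $u=\operatorname{sgn}g$ where $|g|>1$, and $u=0$ elsewhere.
Then $u$ is the unique maximum hands-off control for $X(u)$.
\end{lemma}
\begin{proof}
For almost every $t$, the value $u(t)$ is the unique minimizer of $|w|-g(t)w$
over $|w|\le1$. If $w\in\cU(X(u))$ and $w\ne u$, then $\int gw=\int gu$,
and hence $\|w\|_0\ge\|w\|_1>\|u\|_1=\|u\|_0$.
\end{proof}

We also need an elementary inequality of Remez--Tur\'an type.
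Much more precise inequalities of this kind are known~\cite{Naz}.

\begin{lemma}
\label{lem:remez}
There is $c>0$ such that
\[
 \int_E|\varphi|\,dt\ge c\,\|\varphi\|_\infty\,m(E)^{n+1}
\]
for all $\varphi\in\cF+\R$ and all measurable $E\subset[0,T]$.
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

Finally, recall that a divided difference of order $j$ of a smooth function $f$
equals $f^{(j)}(\zeta)/j!$ for some $\zeta$ in the convex hull of its nodes.
In particular, if $f$ vanishes at $z_1,\dots,z_j$, counted with multiplicity, then
\begin{equation}
 f(t)=\frac{f^{(j)}(\zeta)}{j!}\prod_{i=1}^j(t-z_i)
 \label{eq:newton}
\end{equation}
for some $\zeta$ in the convex hull of $t,z_1,\dots,z_j$.

\section{MODEL PREDICTIVE CONTROL PROBLEM}
\label{sec:mpc}
Fix a sampling period $\tau\in(0,T)$.

\begin{definition}
A {\em closed-loop trajectory} is a sequence $x_0,x_1,\dots$ with $x_0\in\cR$ and
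\[
 x_{k+1}=e^{A\tau}x_k+\int_0^\tau e^{A(\tau-t)}Bu_k(t)\,dt,
\]
where $u_k$ is any maximum hands-off control for $x_k$.
\end{definition}

Extend $u_k$ by zero beyond $T$. Its shifted tail
\[
 w_{k+1}(t)\triangleq u_k(t+\tau),\quad 0\le t\le T,
\]
belongs to $\cU(x_{k+1})$. Hence the loop is well defined and $V(x_k)$ is nonincreasing.
With $(Sg)(t)\triangleq g(t-\tau)$, the dynamics read
\begin{equation}
 \langle x_{k+1},g\rangle=\int_\tau^T(Sg)\,u_k\,dt,\quad\forall g\in\cF.
 \label{eq:dynamics}
\end{equation}

\begin{problem}[worst-case decay]
Let $\rho(k)$ be the supremum of $\|x_k\|$ over all closed-loop trajectories.
Decide when $\rho(k)\to0$, and find how slow the convergence can be.
\end{problem}

\section{LOWER BOUND ON THE DECAY}
\label{sec:lower}
In this section, we fix an integer $a\ge0$ and put
\[
 r\triangleq4a+2,\quad \tau\triangleq\pi,\quad T\triangleq17\pi/3.
\]
Since $\cF$ is translation invariant, we may shift the clock.
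We take $I\triangleq[-\pi/3,16\pi/3]$ as the horizon,
so that each control is applied on $[-\pi/3,2\pi/3]$.

The idea of the construction is as follows.
The optimal control consists of main pulses of width about $\varepsilon$
and six thin pulses of width about $\varepsilon^r$.
To first order, it would cost the same to fire the main pulses one period earlier.
The thin pulses break this tie in favor of firing late.
They can do so despite their size because the switching function is flat to order $r$.
The free motion then reproduces the same situation, with the sign reversed and the
main pulses shortened by only about $\varepsilon^r$.

\subsection{The Plant}
For an odd integer $M\ge21(6a+1)$, define
\begin{align*}
 \cC&\triangleq\operatorname{span}\{\cos\omega t,\ \sin\omega t:\ \omega=1+6j,\ |j|\le a\},\\
 \cD&\triangleq2^{t/\pi}\operatorname{span}\{\cos2jt,\ \sin2jt:\ 1\le j\le r/2\},\\
 \cP&\triangleq\operatorname{span}\{\cos\tfrac{\nu t}{3},\ \sin\tfrac{\nu t}{3}:\ \nu=1,3,\dots,M\},
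\end{align*}
where $j$ is an integer. Then $\dim\cC=\dim\cD=r$ and $\cC\subset\cP$.
For $c\in\cC$ and $d\in\cD$, we have
\begin{gather}
 c(t+\pi)=-c(t),\quad d(t+\pi)=2d(t),\label{eq:floquet}\\
 c(t-\pi/3)+c(t+\pi/3)=c(t).\label{eq:three}
\end{gather}
Our plant is the one with
\[
 \cF=\cP\oplus t\,\cC\oplus\cD.
\]
This space is closed under differentiation and does not contain $1$.
Hence the plant is controllable, $A$ is nonsingular, and $n=M+1+2r$.

We will use the operators
\begin{align*}
 (Kg)(t)&\triangleq\tfrac12\bigl(g(t)+g(t+3\pi)\bigr),\\
 (Lg)(t)&\triangleq\tfrac12\bigl(g(t)-g(t+3\pi)\bigr).
\end{align*}
On $\cP$, $K$ vanishes and $L$ is the identity.
Also $K(tc)=-\frac{3\pi}2c$ and $Kd=\frac92d$,
so $K$ maps $\cF$ onto $\cC\oplus\cD$.

\subsection{A Flat Switching Function}
We start with a flat element of $\cC$.
Trigonometric polynomials with a three-term relation like \eqref{eq:three}
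and a zero of high order appear, for a different purpose, in \cite{Str}.

\begin{lemma}
\label{lem:gamma}
There is an even function $\gamma\in\cC$ such that $\gamma(\pi/3)=1/2$,
$\gamma(\pi/2)=0$, $\gamma(t)=1-\kappa t^r+O(t^{r+1})$ for some $\kappa>0$, and
\begin{equation}
 -\gamma'(t)\ge6^{-r}t^{r-1},\quad 0\le t\le\pi/2.
 \label{eq:slope}
\end{equation}
\end{lemma}
\begin{proof}
The function
\[
 b(t)\triangleq\int_0^t\cos(t-2s)\bigl(\sin3s\,\sin3(t-s)\bigr)^{2a}ds
\]
is the real part of the convolution of $e^{\ii t}\sin^{2a}3t$ with
$e^{-\ii t}\sin^{2a}3t$. These factors have the disjoint frequency sets
$\pm\{1+6j:|j|\le a\}$, so $b\in\cC$.
Moreover, $b$ is odd, and its Taylor series starts with a positive multiple of $t^{r-1}$.

Let $0<t\le\pi/2$. The integrand lies in $[0,1]$, and hence $\int_0^{\pi/2}b<2$.
For $4t/9\le s\le5t/9$, the cosine is at least $1/2$ and both sines are at least $t/5$,
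since $\sin z\ge z/6$ on $[0,5\pi/6]$. Thus $b(t)\ge t(t/5)^{r-2}/18$.

The primitive of $b$ in $\cC$ is a sum of cosines of odd frequencies,
so it is even and vanishes at $\pi/2$. Therefore
$\gamma(t)\triangleq\int_t^{\pi/2}b\big/\int_0^{\pi/2}b$
is an even element of $\cC$ with the stated expansion and the bound \eqref{eq:slope}.
Equation \eqref{eq:three} at $t=0$ gives $\gamma(\pi/3)=1/2$.
\end{proof}

Put $\psi_l^\pm\triangleq l\pi\pm\pi/3$ for $l=0,1,2$.
The next lemma fixes $M$, and hence the plant.

\begin{lemma}
\label{lem:gstar}
There is an absolute constant $C_0$ such that $M$ can be chosen with $n\le C_0r$
and so that some $g^\ast\in\cF$ has the following properties, where $l=0,1,2$.
\begin{enumerate}
\item $Kg^\ast=\gamma$, and $Lg^\ast$ has a zero of order at least $r+1$ at $l\pi$.
\item At $\psi_l^\pm+3\pi$, the function $(-1)^lg^\ast$ has value $1$,
zero derivative and negative second derivative.
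\item $|g^\ast|<1$ on $I$, except at $0,\pi,\dots,5\pi$ and at the six points
$\psi_l^\pm+3\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~B.
\end{proof}

\subsection{Optimal Controls That Wait}
A {\em pulse set} is a union of $r/2$ disjoint compact intervals of positive length.
We identify it with its $r$ endpoints.
For a pair $(E_1,E_2)$ of pulse sets, let $p_l$ be the monic polynomial of degree $r$
that vanishes at the endpoints of $E_l$.
It is negative exactly on the interior of $E_l$.

\begin{lemma}
\label{lem:sets}
There is a pair $(E_1^\ast,E_2^\ast)$ of pulse sets such that $p_1+p_2>0$ on $\R$ and
\[
 \Delta_i\triangleq\int_{E_1^\ast}s^ids-2\int_{E_2^\ast}s^ids
\]
is zero for $0\le i\le r-2$ and positive for $i=r-1$.
\end{lemma}
\begin{proof}
Place the mass $\binom{r-1}{j}$ at each $j\in\{0,\dots,r-1\}$.
Let $\nu_1$ be the part of this measure on the odd integers,
and let $2\nu_2$ be the part on the even integers.
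Integration against $\nu_1-2\nu_2$ is the finite difference of order $r-1$.
It annihilates $s^i$ for $i\le r-2$ and maps $s^{r-1}$ to $(r-1)!$.

Fix $l\in\{1,2\}$, and consider the $r$ equations
\[
 \sum_{j=1}^{r/2}\int_0^{w_j}(z_j+\lambda s)^ids=\int s^id\nu_l,\quad 0\le i<r,
\]
in the unknowns $z_j,w_j$. For $\lambda=0$, they are solved by the atoms and masses
of $\nu_l$. The Jacobian there is a confluent Vandermonde matrix up to positive
column factors, so it is invertible. Hence the solution persists for small $\lambda>0$.
The pulse set $E_l^\ast\triangleq\bigcup_j[z_j,z_j+\lambda w_j]$ then has the same
moments of orders less than $r$ as $\lambda\nu_l$. This proves the claim on $\Delta_i$.

As $\lambda\to0$, the polynomial $p_1+p_2$ tends to
\[
 \prod_{j\text{ odd}}(s-j)^2+\prod_{j\text{ even}}(s-j)^2,
\]
which is positive on $\R$. The degree and the leading coefficient are fixed,
so $p_1+p_2>0$ for small $\lambda$.
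\end{proof}

Given pulse sets $E_1,E_2$ and small $\varepsilon,\delta>0$, define
\begin{align}
 v&\triangleq-\mathbf 1_{\pi+\varepsilon E_1}+\mathbf 1_{2\pi+\varepsilon E_2},\notag\\
 y&\triangleq\mathbf 1_{[-\pi/3-\delta,-\pi/3]}+\mathbf 1_{[\pi/3-\delta,\pi/3]},\notag\\
 u(t)&\triangleq v(t)+v(t-3\pi)+\sum_{l=0}^2(-1)^ly(t-3\pi-l\pi).
 \label{eq:control}
\end{align}
The control $u$ is supported in $I$ and vanishes on $[-\pi/3,2\pi/3]$.

\begin{lemma}
\label{lem:optimal}
There are a neighborhood $\cN$ of $(E_1^\ast,E_2^\ast)$ and $\varepsilon_0>0$
such that, if $(E_1,E_2)\in\cN$ and $0<\varepsilon,\delta<\varepsilon_0$,
then \eqref{eq:control} is the unique maximum hands-off control for $X(u)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sets}, there are a compact neighborhood $\cN$ and
$\vartheta\in(0,1)$ such that all pairs in $\cN$ satisfy
\begin{equation}
 p_1+p_2>\vartheta\bigl(|p_1|+|p_2|+s^r\bigr),\quad\forall s\in\R.
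 \label{eq:margin}
\end{equation}
We construct a switching function to which Lemma~\ref{lem:certificate} applies.

{\em Step 1: interpolation.}
We impose the following conditions on $g\in\cF$.
\begin{itemize}
\item[(a)] For $l=1,2$, $g=(-1)^l$ at the endpoints of $l\pi+\varepsilon E_l$
and of $(l+3)\pi+\varepsilon E_l$.
\item[(b)] For $l=0,1,2$, $g=(-1)^l$ at $\psi_l^\pm+3\pi-\delta$ and $\psi_l^\pm+3\pi$.
\item[(c)] $Lg$ has a zero of order at least $r$ at $0$.
\end{itemize}
Write (a) and (b) in terms of the divided differences of each cluster of nodes.
The right-hand sides then do not depend on $\varepsilon,\delta$.
As $\varepsilon,\delta\to0$, the functionals on the left converge, uniformly on $\cN$,
to Taylor coefficients. The limit system prescribes the derivatives of orders less than
$r$ of $Kg$ at $\pi,2\pi$ and of $Lg$ at $0,\pi,2\pi$,
together with $g$ and $g'$ at the points $\psi_l^\pm+3\pi$.
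By Lemma~\ref{lem:gstar}, $g^\ast$ solves it.

We claim that the limit system is solvable for arbitrary data.
Write $Kg=c+d$ with $c\in\cC$ and $d\in\cD$. By \eqref{eq:floquet},
\begin{equation}
 h_l(t)\triangleq(-1)^l(Kg)(l\pi+t)=c(t)+(-2)^ld(t).
 \label{eq:hl}
\end{equation}
The derivatives of orders less than $r$ at $0$ are coordinates on $\cC$ and on $\cD$.
Hence those of $h_1=c-2d$ and $h_2=c+4d$ can be prescribed.
Adding an element of $\cP$ to $g$ does not change $Kg$.
The remaining data are $3r+12$ Hermite conditions on this element,
at nine points that are distinct modulo $3\pi$.
The complexification of $\cP$ consists of the functions
$e^{-\ii Mt/3}Q(e^{2\ii t/3})$, where $Q$ is a polynomial of degree at most $M$,
and $M+1\ge3r+12$. Hermite interpolation for $Q$, followed by taking the real part,
proves the claim.

A small perturbation of a surjective linear map has a uniformly bounded right inverse.
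Therefore (a)--(c) have a solution $g$ with $g\to g^\ast$ as $\varepsilon,\delta\to0$,
uniformly on $\cN$. Since $\dim\cF<\infty$, all derivatives converge uniformly
on compact sets.

{\em Step 2: the points $\pi,2\pi,4\pi,5\pi$.}
For $l=0,1,2$ and $t_\ast\in\{l\pi,(l+3)\pi\}$, Lemma~\ref{lem:gstar} gives
\[
 (-1)^lg^\ast(t_\ast+t)=1-\kappa t^r+O(t^{r+1}).
\]
Let $l=1,2$ and put $P_l(t)\triangleq\varepsilon^rp_l(t/\varepsilon)$.
By (a) and \eqref{eq:newton}, there is a fixed $t_0>0$ such that,
for $|t|\le t_0$ and all small $\varepsilon,\delta$,
\begin{equation}
 \bigl|(-1)^lg(t_\ast+t)-1+\kappa P_l(t)\bigr|\le\kappa\vartheta|P_l(t)|.
 \label{eq:local}
\end{equation}
Thus, near $t_\ast$, we have $(-1)^lg>1$ exactly on the interior of
$t_\ast+\varepsilon E_l$.

{\em Step 3: the points $0$ and $3\pi$.}
Averaging \eqref{eq:local} over the two values of $t_\ast$ gives
$h_l\le1-\kappa P_l+\kappa\vartheta|P_l|$ for $l=1,2$.
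By \eqref{eq:hl}, $Kg=h_0=(h_1+h_2)/2$.
Since $(Lg^\ast)^{(r)}(0)=0$, condition (c) and \eqref{eq:newton} give
$|Lg(t)|\le\kappa\vartheta t^r/2$ for $|t|\le t_0$,
after decreasing $t_0$ and the bound on $\varepsilon,\delta$.
Hence both $g(t)$ and $g(t+3\pi)$ are at most
\[
 1-\frac\kappa2\Bigl(P_1+P_2-\vartheta\bigl(|P_1|+|P_2|+t^r\bigr)\Bigr),
\]
which is less than $1$ by \eqref{eq:margin}.

{\em Step 4: the rest of $I$.}
On a fixed neighborhood of $\psi_l^\pm+3\pi$, the function $(-1)^lg$ is strictly concave.
By (b), it exceeds $1$ there exactly between the two nodes.
We take all twelve neighborhoods so small that $g$ has constant sign on each.
On the rest of $I$, $|g^\ast|$ is bounded by a constant less than $1$,
so $|g|<1$ there for small $\varepsilon,\delta$.

Consequently, the control that Lemma~\ref{lem:certificate} associates with $g$
is \eqref{eq:control}.
\end{proof}

\subsection{The Slow Trajectories}
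We now fit these controls to a free motion of the plant.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $C_0$ with the following property.
Let $r\in\{2,6,10,\dots\}$, $\tau=\pi$ and $T=17\pi/3$.
Then there are a controllable single-input plant of order $n\le C_0r$ with
nonsingular $A$, and constants $b_1,b_2,b_3>0$, such that every sufficiently small
$\varepsilon>0$ admits an initial state $x_0\in\cR$ for which,
at all steps $0\le k\le b_1\varepsilon^{1-r}$,
\begin{enumerate}
\item the maximum hands-off control for $x_k$ is unique and vanishes during
the first sampling period, and
\item $b_2\varepsilon\le\|x_k\|\le b_3\varepsilon$.
\end{enumerate}
In particular, $\liminf_{k\to\infty}k^{1/(r-1)}\rho(k)>0$,
and the origin is not locally exponentially stable.
\end{theorem}
\begin{proof}
Take the plant of Lemma~\ref{lem:gstar}.
We look for controls $u^{(k)}$ of the form \eqref{eq:control},
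with common $\varepsilon,\delta$ and with $v=v_k$, such that the states
$x_k\triangleq(-1)^kX(u^{(k)})$ follow the closed loop.
By Lemma~\ref{lem:optimal} and symmetry, the optimal control for $x_k$ is $(-1)^ku^{(k)}$.
It vanishes during the first sampling period, so \eqref{eq:dynamics} becomes
\begin{equation}
 \int gu^{(k+1)}+\int(Sg)u^{(k)}=0,\quad\forall g\in\cF.
 \label{eq:free}
\end{equation}

Put $h\triangleq Kg$ and $Y_l\triangleq\int g(t+l\pi)y(t)dt$. Then
\begin{align*}
 \int gu^{(k+1)}&=2\int hv_{k+1}+Y_3-Y_4+Y_5,\\
 \int(Sg)u^{(k)}&=2\int(Sh)v_k+Y_2-Y_3+Y_4.
\end{align*}
Since $Y_2+Y_5=2\int h(t+2\pi)y(t)dt$, equation \eqref{eq:free} is equivalent to
\[
 \int hv_{k+1}+\int(Sh)v_k+\int h(t+2\pi)y(t)dt=0
\]
for all $h\in\cC\oplus\cD$. By \eqref{eq:floquet} and \eqref{eq:three}, this means
\begin{align}
 \int cv_{k+1}&=\int cv_k-\int_{-\delta}^0c, &&\forall c\in\cC,\label{eq:recC}\\
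 \int d\,v_{k+1}&=-\frac12\int d\,v_k-4\int d\,y, &&\forall d\in\cD.\label{eq:recD}
\end{align}

Let $c_i$ and $d_i$, $0\le i<r$, be the bases of $\cC$ and $\cD$ whose elements are
$t^i+O(t^r)$ at $0$. The function $\sin^{r-1}t\cos t$ is the derivative of
$r^{-1}\sin^rt$, so it has only the frequencies $2,4,\dots,r$.
Hence $d_{r-1}(t)=2^{t/\pi}\sin^{r-1}t\cos t$. Since $r-1$ is odd,
\[
 \theta\triangleq d_{r-1}(\pi/3)+d_{r-1}(-\pi/3)>0.
\]
With $\Delta_{r-1}>0$ from Lemma~\ref{lem:sets}, we choose
\[
 \delta\triangleq\frac{3\Delta_{r-1}}{4\theta}\,\varepsilon^r.
\]
For $0\le i<r$, define the scaled moments
\begin{align*}
 \Gamma_i&\triangleq\frac{\int c_iv}{\varepsilon^{i+1}}
  =\Bigl(\int_{E_1}+\int_{E_2}\Bigr)\frac{c_i(\varepsilon s)}{\varepsilon^i}\,ds,\\
 \Lambda_i&\triangleq-\frac{\int d_iv}{2\varepsilon^{i+1}}
  =\Bigl(\int_{E_1}-2\int_{E_2}\Bigr)\frac{d_i(\varepsilon s)}{\varepsilon^i}\,ds.
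\end{align*}
They are smooth functions of $\varepsilon$ and the $2r$ endpoints,
also at $\varepsilon=0$, where both integrands become $s^i$.
At $\varepsilon=0$ and $(E_1^\ast,E_2^\ast)$, we have $\Lambda_i=\Delta_i$,
and we denote the value of $\Gamma_i$ by $\Gamma_i^\ast$.
The Jacobian with respect to the endpoints is invertible there.
Indeed, $(\Gamma,\Lambda)$ is then an invertible linear function of the first $r$
moments of the two sets, and the Jacobian of the moments of one set is a
Vandermonde matrix up to the signs of its columns.

We define $v_k$ by the equations
\begin{equation}
 \Gamma_i=\Gamma_i^\ast-\frac{k}{\varepsilon^{i+1}}\int_{-\delta}^0c_i,\quad
 \Lambda_i=\frac{4}{3\varepsilon^{i+1}}\int d_iy.
 \label{eq:target}
\end{equation}
The first right-hand side is $\Gamma_i^\ast+O(k\varepsilon^{r-1})$,
because $\int_{-\delta}^0c_i=O(\delta^{i+1})$.
The second is $\Delta_i+O(\varepsilon)$, by the choice of $\delta$.
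By the implicit function theorem, there is $b_1>0$ such that, for small $\varepsilon$
and $0\le k\le b_1\varepsilon^{1-r}$, the system \eqref{eq:target} has a solution
in $\cN$, with $\Gamma_0\ge\Gamma_0^\ast/2>0$.
The first equation in \eqref{eq:target} implies \eqref{eq:recC}.
The second says that $\int d\,v_k=-\frac83\int d\,y$ for all $d\in\cD$,
which implies \eqref{eq:recD}. This proves statement 1).

We have $\|u^{(k)}\|_1=O(\varepsilon)$, and hence $\|x_k\|\le b_3\varepsilon$.
For a fixed $g\in\cF$ with $Kg=c_0$, we have
$|\langle x_k,g\rangle|=2\varepsilon\Gamma_0+O(\delta)$,
and hence $\|x_k\|\ge b_2\varepsilon$. This proves statement 2).
The bound on $\rho(k)$ follows by taking $\varepsilon=(b_1/k)^{1/(r-1)}$.
For this choice $x_0\to0$ as $k\to\infty$, while $\|x_k\|/\|x_0\|\ge b_2/b_3$.
This excludes local exponential stability.
\end{proof}

\section{CONVERGENCE WITHOUT NORMALITY}
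\label{sec:threshold}
We return to an arbitrary controllable plant \eqref{eq:plant},
arbitrary $0<\tau<T$, and the horizon $[0,T]$.

\subsection{The Horizon Threshold}
\begin{definition}
The matrix $A$ is {\em critical} if $0$ is an algebraically simple eigenvalue of $A$
and no other eigenvalue is real. Let
\[
 \cG\triangleq\{g-Sg:\ g\in\cF\}.
\]
We denote by $\ell$ the supremum of the lengths of the intervals on which
some nonzero element of $\cG$ is nonnegative, with $\ell=0$ if $\cG=\{0\}$.
\end{definition}

The number $\ell$ depends only on $\tau$ and the characteristic polynomial of $A$.

\begin{lemma}
\label{lem:ell}
Some nonzero $\varphi\in\cG$ is nonnegative on $[\tau,T]$ if and only if $T\le\tau+\ell$.
If $A$ is singular and not critical, then $\ell=\infty$. If $A$ is critical, then
\begin{equation}
 \ell\le\sum_{\operatorname{Im}\lambda>0}\frac{\pi}{\operatorname{Im}\lambda},
 \label{eq:ell}
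\end{equation}
where $\lambda$ runs over the eigenvalues of $A$ with multiplicity.
\end{lemma}
\begin{proof}
The first statement follows from the translation invariance of $\cG$
and the compactness of its unit sphere.

If $\lambda\neq0$ is a real eigenvalue, then $e^{-\lambda t}\in\cG$.
If $0$ is a multiple eigenvalue, then $t\in\cF$, and hence $1\in\cG$.
In both cases $\ell=\infty$.

Let $A$ be critical. Then the elements of $\cG$ are sums of terms
$q(t)e^{-\lambda t}$, where $\lambda=\alpha\pm\ii\beta$ is an eigenvalue with $\beta>0$
and $\deg q$ is less than its multiplicity. The operator
$\varphi\mapsto\varphi+e^{\alpha\pi/\beta}\varphi(\cdot+\pi/\beta)$
lowers the degree of $q$ for this pair of eigenvalues,
and removes the term if $q$ is constant.
The product of these operators, taken with multiplicity, annihilates $\cG$.
It is the identity plus a nonnegative combination of forward shifts,
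each by at most the sum in \eqref{eq:ell}.
If $\varphi\in\cG$ is nonnegative on an interval longer than this sum,
then it must vanish on a subinterval, and hence everywhere.
\end{proof}

Real eigenvalues play the same role here as in Brammer's criterion for
controllability by nonnegative inputs~\cite{Bra}.

\begin{theorem}
\label{thm:threshold}
Let the single-input plant \eqref{eq:plant} be controllable, and let $0<\tau<T$.
\begin{enumerate}
\item If $A$ is critical and $T>\tau+\ell$, then there is $z\ne0$ such that,
for every $s\in[0,1]$, the constant sequence $x_k=sz$ is a closed-loop trajectory
along which no input is applied.
\item In all other cases, there is a constant $C$, depending on $A,B,T,\tau$,
such that $\rho(k)\le Ck^{-1/n}$ for all $k\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) By Lemma~\ref{lem:ell}, every nonzero $\varphi\in\cG$ takes both signs on $[\tau,T]$.
By compactness and homogeneity, $\int_\tau^T\max(\varphi,0)$ is bounded below by
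a norm of $\varphi$. Hence $\int_\tau^Te^{\varphi}$ attains its minimum on $\cG$
at some $\varphi_0$. Let $w$ be a positive multiple of
$e^{\varphi_0}\mathbf 1_{[\tau,T]}$ with $w\le1$, and put $z\triangleq X(w)$.
Since $1\in\cF$ and $\langle z,1\rangle>0$, we have $z\ne0$.
Minimality gives $\int\varphi w=0$ for all $\varphi\in\cG$.
Thus $\langle z,Sg\rangle=\langle z,g\rangle$ for all $g\in\cF$, that is, $e^{A\tau}z=z$.

By Lyapunov's convexity theorem~\cite{HerLaS}, the integral of an integrable vector
function against a $[0,1]$-valued weight equals its integral over some measurable subset.
Hence $sz=X(\mathbf 1_E)$ for some $E\subset[\tau,T]$.
Every $u\in\cU(sz)$ satisfies $\|u\|_0\ge\int u=m(E)$, so $\mathbf 1_E$ is optimal.
Choosing it at every step proves statement 1).

2) Below, $c$ and $C$ denote positive constants that depend only on $A,B,T,\tau$.
Fix a closed-loop trajectory and put $V_k\triangleq V(x_k)$ and
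$a_k\triangleq\int_0^\tau|u_k|$. Then
\begin{equation}
 V_k-V_{k+1}=a_k+\bigl(\|w_{k+1}\|_1-\|u_{k+1}\|_1\bigr),
 \label{eq:decrease}
\end{equation}
where both terms are nonnegative. Since $\|x_k\|\le CV_k$, it is enough to bound $V_k$.
We will use that a nonnegative sequence with $z_{j+1}\le z_j-cz_j^{n+1}$ satisfies
$z_j\le(ncj)^{-1/n}$. Indeed, $z_j^{-n}$ grows by at least $nc$ per step
as long as the sequence is positive.

Call step $k$ {\em one-sided} if $A$ is singular and $u_k\ge0$ or $u_k\le0$.
Call it {\em regular} otherwise. If $A$ is singular and $u_k\ge0$, then
\eqref{eq:feasible} with $g=1$ gives
\[
 \|u_{k+1}\|_1\le\|w_{k+1}\|_1=\int w_{k+1}=\int u_{k+1},
\]
so $u_{k+1}\ge0$. The other sign is symmetric.
Hence the regular steps form an initial segment.

{\em Regular steps.}
Let $k\ge1$ be regular. Take a supporting hyperplane to the epigraph of $V$ at $(x_k,V_k)$.
By Proposition~\ref{pro:source}, it gives $\lambda\ge0$ and $g\in\cF$ with
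$\lambda+\|g\|_\infty=1$ such that $u_k$ minimizes $\int(\lambda|w|-gw)$
over all $\|w\|_\infty\le1$. Hence $u_k$ minimizes the integrand almost everywhere.

We claim that $\|g\pm\lambda\|_\infty\ge c$. If $A$ is nonsingular,
this holds because $1\notin\cF$. Otherwise $u_k$ takes both signs,
so $\max g\ge\lambda$ and $\min g\le-\lambda$. Then
$\|g\pm\lambda\|_\infty\ge\max(2\lambda,1-2\lambda)\ge1/2$.

Both $u_k$ and $w_k$ take values in $\{0,\pm1\}$.
On $E\triangleq\{t:u_k(t)\ne w_k(t)\}$, the integrand for $w_k$ therefore exceeds
that for $u_k$ by at least $\bigl||g|-\lambda\bigr|$.
Since $\int gw_k=\int gu_k$ and $\lambda\le1$,
\begin{equation}
 \|w_k\|_1-\|u_k\|_1\ge\int_E\bigl||g|-\lambda\bigr|\ge c\|u_k-w_k\|_1^{n+1}.
 \label{eq:growth}
\end{equation}
For the last inequality, split $E$ by the sign of $g$ and apply
Lemma~\ref{lem:remez} to the larger part.

Now let $H\triangleq\lceil T/\tau\rceil$ and $k\ge0$, and suppose that step $k+H$ is regular.
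The numbers $\mu_j\triangleq\int_0^{(H-j)\tau}|u_{k+j}|$ satisfy $\mu_0=V_k$, $\mu_H=0$ and
\[
 \mu_j\le a_{k+j}+\|u_{k+j+1}-w_{k+j+1}\|_1+\mu_{j+1}.
\]
Sum over $j$ and use \eqref{eq:decrease}, \eqref{eq:growth} and $V_k\le T$.
This gives $V_k\le C(V_k-V_{k+H})^{1/(n+1)}$, that is,
$V_{k+H}\le V_k-cV_k^{n+1}$. Hence $V_k\le Ck^{-1/n}$ at all regular steps $k\ge1$.

{\em One-sided steps.}
Let step $k$ be one-sided, say $u_k\ge0$. Then $A$ is singular,
so by hypothesis and Lemma~\ref{lem:ell} there is $G\in\cF$ such that
$\varphi\triangleq G-SG$ is nonzero and nonnegative on $[\tau,T]$. Put
\[
 W_k\triangleq\langle x_k,G\rangle+(\|G\|_\infty+1)V_k.
\]
By \eqref{eq:feasible}, $V_k\le W_k\le CV_k$. By \eqref{eq:dynamics},
\[
 \langle x_k,G\rangle-\langle x_{k+1},G\rangle=\int_0^\tau Gu_k+\int_\tau^T\varphi u_k.
\]
On $[\tau,T]$, $u_k$ is the indicator of a set of measure $V_k-a_k$.
Thus \eqref{eq:decrease} and Lemma~\ref{lem:remez} give
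\[
 W_k-W_{k+1}\ge a_k+c(V_k-a_k)^{n+1}.
\]
One of $a_k$ and $V_k-a_k$ is at least $V_k/2$, and $V_k\le T$.
Hence $W_{k+1}\le W_k-cW_k^{n+1}$. The same holds at all later steps,
so $V_{k+j}\le Cj^{-1/n}$ for $j\ge1$.

Finally, for $k\ge2$, step $\lfloor k/2\rfloor$ is either regular or one-sided.
Since $V_k$ is nonincreasing, either estimate gives $V_k\le Ck^{-1/n}$.
\end{proof}

\subsection{The Worst-Case Exponent}
Consider all controllable single-input plants of order at most $n$, and all $0<\tau<T$,
for which every closed-loop trajectory tends to the origin.
Let $\alpha_n$ be the supremum of those $\alpha$ for which $\rho(k)=O(k^{-\alpha})$
in each of these cases. The implied constant may depend on the case.
Our results are summarized as follows.

\begin{theorem}
\label{thm:exponent}
For all $n\ge2C_0$, where $C_0$ is the absolute constant of Theorem~\ref{thm:lower},
\[
 \frac1n\le\alpha_n\le\frac{6C_0}{n}.
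\]
The same bounds hold if only plants with nonsingular $A$ are admitted.
\end{theorem}
\begin{proof}
The left inequality follows from Theorem~\ref{thm:threshold}.
For the right one, take the largest $r\in\{2,6,10,\dots\}$ with $C_0r\le n$.
All closed-loop trajectories of the plant of Theorem~\ref{thm:lower} converge,
by Theorem~\ref{thm:threshold}. Hence $\alpha_n\le1/(r-1)$.
It remains to note that $n/C_0<r+4\le6(r-1)$.
\end{proof}

\section{EXAMPLE}
\label{sec:example}
The double integrator, which illustrates the failure of normality in \cite{IkeNag},
is not critical. By Theorem~\ref{thm:threshold}, its closed loop converges for all
$0<\tau<T$ and every choice of optimal controls.

A different behavior appears when one input drives an integrator and an oscillator:
\[
 \dot x(t)=\begin{pmatrix}0&0&0\\0&0&1\\0&-1&0\end{pmatrix}x(t)
 +\begin{pmatrix}1\\0\\1\end{pmatrix}u(t).
\]
Here $A$ is critical and $\cF=\operatorname{span}\{1,\cos t,\sin t\}$.
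If $\tau$ is not a multiple of $2\pi$, then
$\cG=\operatorname{span}\{\cos t,\sin t\}$ and $\ell=\pi$.
Hence all closed-loop trajectories converge if and only if $T\le\tau+\pi$.

For $T>\tau+\pi$, the failure is explicit. Take $0<s<\min(\pi,T-\tau-\pi)$ and
\[
 u=\mathbf 1_{[\tau,\tau+s]}+\mathbf 1_{[\tau+\pi,\tau+\pi+s]}.
\]
The two pulses cancel in the oscillator, so $u$ steers the equilibrium
$\xi=(-2s,0,0)^{\mathrm T}$ to the origin.
It is a maximum hands-off control, since every feasible control has integral $2s$.
A controller that selects it applies nothing during the first sampling period
and then faces the same state again.
Thus lengthening the horizon can destroy the guarantee of convergence.

\section{CONCLUSION}
\label{sec:conclusion}
We have determined how far the Lyapunov stability of maximum hands-off MPC can be
improved for controllable single-input plants under periodic sampling.
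Normality does not imply exponential stability, and the best decay exponent valid
for all normal plants of order at most $n$ is $\Theta(1/n)$.
Without normality, the same order is valid unless the plant is critical and the
horizon exceeds $\tau+\ell$, in which case some choice of optimal controls stalls.

The lower bound is a worst-case statement.
The plants are tuned to the sampling period and the horizon,
and the slow initial state depends on the step at which the decay is measured.
We have not optimized the constant $C_0$,
and we have not determined the exact value of $\alpha_n$.

\section*{APPENDIX}
\section*{A. PROOF OF LEMMA \ref{lem:remez}}
Let $\|\varphi\|_\infty=1$ and $m(E)>0$.
The constants below depend only on $\cF$ and $T$.
The space $\cF+\R$ is closed under differentiation and has dimension at most $n+1$.
By compactness, $\max_{j\le n}|\varphi^{(j)}(t)|\ge2c_1>0$ on $[0,T]$,
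and the derivatives up to order $n+1$ are uniformly bounded.
Hence there is a fixed finite partition of $[0,T]$ into intervals,
on each of which $|\varphi^{(j)}|\ge c_1$ for some $j\le n$.

One of these intervals contains a part of $E$ of measure $s\ge c_2m(E)$.
On a subset of this part of measure at least $s/2$,
we have $|\varphi|\le2s^{-1}\int_E|\varphi|$.
This subset contains $j+1$ points at mutual distances at least $s/(8n)$.
The divided difference of $\varphi$ at these points has modulus at least $c_1/j!$
and at most $Cs^{-j-1}\int_E|\varphi|$.
Since $j\le n$ and $s\le T$, the lemma follows.

\section*{B. PROOF OF LEMMA \ref{lem:gstar}}
Here $C_1,C_2,C_3$ are absolute constants. Define
\[
 J\triangleq[-\pi/3,7\pi/3],\quad J'\triangleq(7\pi/3,8\pi/3),
\]
so that $I=J\cup J'\cup(J+3\pi)$.

{\em Step 1: a margin.}
Let $\Phi(z)\triangleq\frac{64}{27}z(1-z^2)^3$. Direct expansion gives
\begin{multline}
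 1-z-\Phi(z)=(1-z)(1-2z)^2\\
 \times\Bigl(1+\tfrac4{27}z(1-z)(11+12z+4z^2)\Bigr).
 \label{eq:factor}
\end{multline}
By Lemma~\ref{lem:gamma} and \eqref{eq:floquet}, $|\gamma|$ is even, $\pi$-periodic,
and strictly decreasing from $1$ to $0$ on $[0,\pi/2]$. Hence
\begin{equation}
 |\gamma|+|\Phi(\gamma)|\le1-\mu,\quad \mu\triangleq(1-|\gamma|)(1-2|\gamma|)^2.
 \label{eq:mu}
\end{equation}
Integrating \eqref{eq:slope}, and using $r\le2^r$ and $\pi/3>1$, we obtain on $[0,\pi/2]$
\[
 1-\gamma(t)\ge12^{-r}t^r,\quad |1-2\gamma(t)|\ge12^{-r}|t-\pi/3|.
\]
Consider the polynomial of degree $3r+21$
\[
 Z(t)\triangleq\prod_{l=0}^2(t-l\pi)^{r+1}(t-\psi_l^-)^3(t-\psi_l^+)^3.
\]
For $t\in J$, let $l\pi$ be a nearest multiple of $\pi$,
and let $\psi$ be a nearest one of $\psi_l^\pm$.
Then $\mu(t)\ge12^{-3r}|t-l\pi|^r|t-\psi|^2$.
Every linear factor of $Z$ has modulus less than $9$ on $J$. Therefore
\begin{equation}
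 \mu\ge C_1^{-r}|Z|\quad\text{on }J.
 \label{eq:muZ}
\end{equation}

{\em Step 2: a smooth staircase.}
Put $\sigma(t)\triangleq\sin^2((t-\pi)/3)$ and $\lambda_0\triangleq\sin^2(4\pi/9)<1$.
The function $\sigma$ has period $3\pi$ and is even about $\pi$.
It increases from $0$ to $\lambda_0$ on $[\pi,7\pi/3]$,
with positive derivative except at $\pi$, and it exceeds $\lambda_0$ on $J'$.

For an integer $N\ge r$ and a real polynomial $q$ of degree at most $D\triangleq r+10$, let
\[
 \chi(t)\triangleq\int_\pi^t\sigma(s)^Nq(\sigma(s))\,ds.
\]
We require $\chi$ to have a zero of order at least $r+1$ at $2\pi$,
and zeros of order at least $3$ at $4\pi/3$, $5\pi/3$ and $7\pi/3$.
These are $D$ homogeneous linear conditions, so some $q\neq0$ satisfies them.
The function $\chi$ is odd about $\pi$ and has a zero of order at least $2N+1$ there.
Hence $\chi/Z$ is entire.

By Rolle's theorem, $\chi'$ has at least $D$ zeros in $(\pi,7\pi/3]$,
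counted with multiplicity. Therefore
\[
 q(z)=q_0\prod_{j=1}^D(z-z_j),\quad q_0\ne0,\quad z_j\in(0,\lambda_0].
\]
In particular, $\chi'$ has the sign of $q_0$ on $J'$.
We scale $q$ so that $\int_{J'}\chi'=2$.
Since $\chi$ vanishes at both ends of $J$, we obtain
\begin{equation}
 \chi(t+3\pi)=\chi(t)+2,\qquad 0\le\chi\le2\ \text{on }J'.
 \label{eq:stair}
\end{equation}

Fix absolute constants $\lambda_0<\lambda_1<\lambda_2<1$.
We have $\sigma\ge\lambda_2$ on a subinterval of $J'$ of some fixed length $s_0$, so
\[
 0<q_0\le2s_0^{-1}\lambda_2^{-N}(\lambda_2-\lambda_0)^{-D}.
\]
Fix an absolute constant $\eta\in(0,1)$ such that $|\sigma|\le\lambda_1$ on the convex set
of complex numbers within distance $\eta$ of $J$.
On this set $|\chi|\le6q_0\lambda_1^N2^D$, and on its boundary $|Z|\ge\eta^{3r+21}$.
The maximum modulus principle gives
\[
 |\chi|\le C_2^r(\lambda_1/\lambda_2)^N|Z|\quad\text{on }J.
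\]
Take $N=C_3r$ with a sufficiently large integer $C_3$. Then \eqref{eq:muZ} yields
\begin{equation}
 |\chi|\le\mu/2\quad\text{on }J.
 \label{eq:chi}
\end{equation}

{\em Step 3: the function $g^\ast$.}
Define
\[
 g^\ast\triangleq(1-\chi)\gamma-\Phi(\gamma),\quad M\triangleq2(N+D)+21(6a+1).
\]
Then $M$ is odd, and $n=M+1+2r\le C_0r$ for an absolute constant $C_0$.
The function $\chi(t)-2t/(3\pi)$ is a trigonometric polynomial in $2t/3$ of degree
at most $N+D$, so its product with $\gamma$ lies in $\cP$.
Since $\Phi$ is odd and of degree $7$, also $\Phi(\gamma)\in\cP$.
Hence $g^\ast\in\cF$.

By \eqref{eq:floquet} and \eqref{eq:stair},
\[
 g^\ast(t+3\pi)=(1+\chi(t))\gamma(t)+\Phi(\gamma(t)).
\]
Thus $Kg^\ast=\gamma$ and $Lg^\ast=-\chi\gamma-\Phi(\gamma)$.
At $l\pi$, the function $\chi$ vanishes to order at least $r+1$,
and $\Phi(\gamma)$ vanishes to order $3r$. This proves property 1).

Near $\psi=\psi_l^\pm$, we have
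\[
 (-1)^lg^\ast(t+3\pi)=|\gamma(t)|+\Phi(|\gamma(t)|)+O(|t-\psi|^3),
\]
where $|\gamma(\psi)|=1/2$ and $\gamma'(\psi)\neq0$.
Property 2) now follows from \eqref{eq:factor}.

For $t\in J$, \eqref{eq:mu} and \eqref{eq:chi} bound both $|g^\ast(t)|$ and
$|g^\ast(t+3\pi)|$ by $1-\mu(t)/2$.
The zeros of $\mu$ in $J$ are the points $l\pi$ and $\psi_l^\pm$,
and $g^\ast(\psi_l^\pm)=0$ because $\Phi(1/2)=1/2$.
On $J'$, we have $|1-\chi|\le1$ and $|\gamma|<1/2$, so $|g^\ast|\le1-\mu<1$.
This proves property 3).

\end{document}
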